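\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{A variance proof of concentration\\ for semilinear parabolic equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear relaxation of a nonlinear partial differential equation (PDE) on measures is exact when its solutions are carried by solutions of the PDE. Lebarb\'e, Flayac, Fourni\'e, Henrion and Korda proved exactness for scalar reaction-diffusion equations: every energy measure-valued (emv) solution is the Dirac mass at the weak solution and its first derivatives. We give a short proof of their theorem. The variance of an emv solution satisfies a linear heat inequality with zero data, so it vanishes by Gr\"onwall's lemma. Hence every emv solution is a Dirac mass. Since emv solutions form a convex set, there is at most one. The argument needs no dual problem, maximum principle or Sobolev product estimate, and second moments suffice in every dimension.
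\end{abstract}

\section{Introduction}

Occupation measures turn a nonlinear PDE into a system of linear constraints, to which the moment-sum-of-squares hierarchy can be applied \cite{KHL}. These constraints may admit measures that come from no solution of the PDE. Excluding such a \emph{relaxation gap} amounts to a uniqueness theorem for measure-valued solutions, a notion that goes back to DiPerna \cite{DiPerna}.

The usual method is to estimate a relative entropy between the measure and a given regular solution. It has been applied to the Euler equations and conservation laws in \cite{BDS}, and to a cross-diffusion system in \cite{HJ}. For measures on an infinite-dimensional state space, a Wasserstein estimate plays the same role in \cite{CHMS}.

For reaction-diffusion equations and measures on a finite-dimensional space, the gap was closed by Lebarb\'e, Flayac, Fourni\'e, Henrion and Korda \cite[Theorem~1]{LFFHK}, who introduced emv solutions for this purpose. Their proof, the only one we know of, is also of relative entropy type. It derives an equation for the mean squared distance to the weak solution $y^*$, using Sobolev product estimates to handle the product of $y^*$ with the first moment. The distance is then shown to vanish by means of a dual heat problem, an integration by parts in $H^{-1}$ and the weak maximum principle. Uniqueness of $y^*$ is proved separately.

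Here we \emph{compare the measure with its own mean}, so that $y^*$ enters no estimate. The mean solves a linear heat equation and therefore satisfies two energy identities. Subtracting them from the energy identities of the measure leaves only variances and covariances, and one application of Gr\"onwall's lemma makes them all vanish. The resulting Dirac mass is identified \emph{by convexity}. This removes the cross term, the product estimates, the duality argument and the separate uniqueness proof.

Both steps have precedents. In the kinetic theory of conservation laws, generalized solutions are reduced to ordinary ones by showing that a quadratic defect vanishes; see \cite{Perthame,GM}. Obtaining uniqueness by averaging two solutions, when every solution is carried by a graph, is a standard device in optimal transport; see \cite[Section~6.2]{AGS}. From \cite{LFFHK} we take the energy constraints and the order in which they are used: first the state, then its gradient, then its time derivative.

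Section~\ref{sec:notations} fixes notation. Section~\ref{sec:problem} presents the PDE and the energy identities of the heat equation. The theorem is stated in Section~\ref{sec:mv} and proved in Section~\ref{sec:proof}, and Section~\ref{sec:conclusion} draws two consequences. The appendix verifies the energy identities. No result of \cite{LFFHK} is used.

\section{Notations}\label{sec:notations}

Let $T>0$, let $\Omega\subset\R^n$ be a bounded Lipschitz domain, and put $Q=(0,T)\times\Omega$. We write $|\cdot|$ for the Euclidean norm, $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $u(t)$ for $u(t,\cdot)$. The operators $\nabla$ and $\Delta$ act on $x$. We work in the space
\[
X=\bigl\{u\in H^1(Q)\cap L^\infty(Q)\;:\;u(t)\in H^1_0(\Omega)\text{ for a.e. }t\bigr\}.
\]

Two textbook facts are used. First, products of bounded $H^1$ functions are in $H^1$, obey the Leibniz rule and keep zero boundary values \cite[Chapter~9]{Brezis}. Thus $X$ is an algebra. Second, each $u\in X$ belongs to $H^1(0,T;L^2(\Omega))$, so it is a continuous curve $[0,T]\to L^2(\Omega)$ with $u(t)=u(0)+\int_0^t\partial_tu$ \cite[Section~5.9.2]{Evans}. Consequently $(u^2)(0)=u(0)^2$, the function $\|u\|^2$ is absolutely continuous with derivative $2(u,\partial_tu)$, and the difference quotients of $u$ in time converge to $\partial_tu$ in $L^2_{\mathrm{loc}}(0,T;L^2(\Omega))$.

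\section{Problem formulation}\label{sec:problem}

Given a bounded initial state $y_0$, the problem under study is
\begin{equation}\label{eq:pde}
\partial_ty-\Delta y=f(t,x,y)\ \text{ in }Q,\qquad
y=0\ \text{ on }(0,T)\times\partial\Omega,\qquad y(0)=y_0.
\end{equation}
The hypotheses on $f\colon Q\times\R\to\R$ are those of \cite{LFFHK} and hold throughout.

\begin{assumption}\label{ass:bounded}
The function $f$ is measurable in $(t,x)$ and, for a.e.\ $(t,x)$, continuous in $y$. For each compact $K\subset\R$, the function $\sup_{y\in K}|f(\cdot,\cdot,y)|$ belongs to $L^\infty(Q)$.
\end{assumption}

\begin{assumption}\label{ass:osl}
Each compact $K\subset\R$ has a constant $L_K\ge0$ such that, for a.e.\ $(t,x)$,
\[
(y-y')\bigl(f(t,x,y)-f(t,x,y')\bigr)\le L_K(y-y')^2\qquad\text{for all }y,y'\in K.
\]
\end{assumption}

For $u\in X$ and $g\in L^1(Q)$, the equation $\partial_tu-\Delta u=g$ always means that
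\begin{equation}\label{eq:weak}
\int_Q\varphi(t)\bigl[v\,\partial_tu+\nabla v\cdot\nabla u-vg\bigr]\ud x\ud t=0
\end{equation}
for all $\varphi\in C_c^\infty((0,T))$ and $v\in C_c^\infty(\Omega)$.

\begin{definition}[Weak solution]\label{def:weak}
A weak solution of \eqref{eq:pde} is a function $y^*\in X$ with $\partial_ty^*-\Delta y^*=f(t,x,y^*)$ and $y^*(0)=y_0$.
\end{definition}

\begin{remark}\label{rem:weak}
In \cite[Definition~1]{LFFHK}, the solution lies in $H^1(0,T;W_0^{1,r}(\Omega))$ with $r\ge2$ and $r>n$, and \eqref{eq:weak} is required for all $v\in H^1_0(\Omega)$. Such a function is bounded because $r>n$, so it satisfies Definition~\ref{def:weak}.
\end{remark}

All we need about the heat equation is the following classical calculus.

\begin{proposition}[Energy identities]\label{prop:heat}
Let $u\in X$ and $g\in L^1(Q)$ satisfy $\partial_tu-\Delta u=g$. Then, for all $t$ outside one null set,
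\begin{equation}\label{eq:test}
(\partial_tu(t),v)+(\nabla u(t),\nabla v)=\int_\Omega g(t)v\ud x
\qquad\text{for all }v\in H^1_0(\Omega)\cap L^\infty(\Omega).
\end{equation}
Moreover,
\begin{equation}\label{eq:square}
\partial_t(u^2)-\Delta(u^2)=2ug-2|\nabla u|^2.
\end{equation}
If $g\in L^2(Q)$, then for all $\varphi\in C_c^\infty((0,T))$,
\begin{equation}\label{eq:dissipation}
\int_Q\Bigl[\varphi\,(\partial_tu)^2-\tfrac12\varphi'\,|\nabla u|^2-\varphi\,g\,\partial_tu\Bigr]\ud x\ud t=0.
\end{equation}
\end{proposition}

The proof is given in Appendix~\ref{app:heat}.

\section{Measure-valued solutions}\label{sec:mv}

Fix a compact set $\bm Y\subset\R$ and let $\bm Z=\R\times\R^n$. Points of $\bm Y\times\bm Z$ are written $(y,z)$ with $z=(z_0,\overline z)$, where $z_0$ stands for the time derivative and $\overline z$ for the gradient. A \emph{Young measure} $\mu$ is a weakly measurable family of probability measures $\mu_{(t,x)}$ on $\bm Y\times\bm Z$, indexed by $(t,x)\in Q$. We abbreviate
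\[
\av{a}(t,x)=\int a(t,x,y,z)\ud\mu_{(t,x)}(y,z),\qquad m_1=\av{y},\qquad m_2=\av{y^2}.
\]

\begin{definition}[Energy measure-valued solution]\label{def:emv}
A Young measure $\mu$ with $\av{|z|^2}\in L^1(Q)$ is an emv solution of \eqref{eq:pde} if $m_1,m_2\in X$ and, for all $\varphi\in C_c^\infty((0,T))$,
\begin{subequations}\label{eq:emv}
\begin{gather}
\partial_tm_1=\av{z_0},\qquad \nabla m_1=\av{\overline z},\qquad m_1(0)=y_0,\qquad m_2(0)=y_0^2,\label{eq:emv0}\\
\partial_tm_1-\Delta m_1=\av{f},\label{eq:emv1}\\
\partial_tm_2-\Delta m_2=2\av{yf}-2\av{|\overline z|^2},\label{eq:emv2}\\
\int_Q\Bigl[\varphi\,\av{z_0^2}-\tfrac12\varphi'\,\av{|\overline z|^2}-\varphi\,\av{z_0f}\Bigr]\ud x\ud t=0.\label{eq:emv3}
\end{gather}
\end{subequations}
\end{definition}

Every term is integrable, since $y$ and $f$ are bounded for $y\in\bm Y$.

\begin{remark}\label{rem:emv}
An emv solution in the sense of \cite[Definition~6]{LFFHK} satisfies Definition~\ref{def:emv}. Indeed, that definition imposes the same initial conditions and the identities \eqref{eq:emv1}--\eqref{eq:emv3}, with all $v\in H^1_0(\Omega)$ allowed in \eqref{eq:weak}. It also requires $\av{|z|^r}\in L^1(Q)$ with $r\ge 2$, zero boundary values for $m_1$ and $m_2$, and the distributional identities
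\[
(\partial_t,\nabla)\av{\beta(y)}=\av{\beta'(y)z},\qquad\beta\in C^1(\bm Y).
\]
The right-hand side is in $L^2(Q)$, because $|\av{\beta'(y)z}|^2\le\max_{\bm Y}|\beta'|^2\,\av{|z|^2}$. The choices $\beta(y)=y$ and $\beta(y)=y^2$ therefore give $m_1,m_2\in X$ and \eqref{eq:emv0}.
\end{remark}

By Remarks~\ref{rem:weak} and~\ref{rem:emv}, the next statement contains \cite[Theorem~1]{LFFHK}.

\begin{theorem}[Concentration]\label{thm:main}
Let $y^*$ be a weak solution of \eqref{eq:pde} with values in $\bm Y$, and let $\mu$ be an emv solution. Then
\[
\mu_{(t,x)}=\delta_{(y^*(t,x),\,\partial_ty^*(t,x),\,\nabla y^*(t,x))}\qquad\text{for a.e. }(t,x)\in Q.
\]
\end{theorem}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

For scalar or vector functions $a,b$ of $\xi=(y,z)$, the covariance under $\mu_{(t,x)}$ is
\begin{equation}\label{eq:cov}
\begin{aligned}
\Cov(a,b)&=\av{a\cdot b}-\av{a}\cdot\av{b}\\
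&=\frac12\iint\bigl(a(\xi)-a(\xi')\bigr)\cdot\bigl(b(\xi)-b(\xi')\bigr)\ud\mu_{(t,x)}(\xi)\ud\mu_{(t,x)}(\xi').
\end{aligned}
\end{equation}
The variance $\Var(a)=\Cov(a,a)$ is nonnegative, and vanishes exactly when $a$ is $\mu_{(t,x)}$-almost surely constant.

\begin{lemma}\label{lem:dirac}
If $\mu$ is an emv solution, then $\mu_{(t,x)}$ is a Dirac mass for a.e.\ $(t,x)\in Q$.
\end{lemma}

\begin{proof}
The function $V=\Var(y)=m_2-m_1^2$ is nonnegative, lies in $X$, and satisfies $V(0)=0$. By \eqref{eq:emv1}, Proposition~\ref{prop:heat} applies to $u=m_1$ and $g=\av f\in L^\infty(Q)$. Subtract \eqref{eq:square} from \eqref{eq:emv2}, and \eqref{eq:dissipation} from \eqref{eq:emv3}. Since $\partial_tm_1=\av{z_0}$ and $\nabla m_1=\av{\overline z}$, we obtain
\begin{gather}
\partial_tV-\Delta V=2\Cov(y,f)-2\Var(\overline z),\label{eq:var1}\\
\int_Q\Bigl[\varphi\Var(z_0)-\tfrac12\varphi'\Var(\overline z)-\varphi\Cov(z_0,f)\Bigr]\ud x\ud t=0\label{eq:var2}
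\end{gather}
for all $\varphi\in C_c^\infty((0,T))$.

Assumption~\ref{ass:osl} and \eqref{eq:cov} give $\Cov(y,f)\le L_{\bm Y}V$, so the right-hand side of \eqref{eq:var1} is at most $2L_{\bm Y}V$. Test \eqref{eq:var1} with $v=V(t)\ge0$, as \eqref{eq:test} allows:
\[
\frac12\frac{\mathrm d}{\mathrm dt}\|V\|^2+\|\nabla V\|^2\le2L_{\bm Y}\|V\|^2\qquad\text{for a.e. }t.
\]
By Gr\"onwall's lemma, $V=0$.

Thus for a.e.\ $(t,x)$ the variable $y$, and with it $f(t,x,y)$, is $\mu_{(t,x)}$-almost surely constant. Hence $\Cov(y,f)=\Cov(z_0,f)=0$. Equation \eqref{eq:var1} now reads $\Var(\overline z)=0$. Then \eqref{eq:var2} reads $\int_\Omega\Var(z_0)\ud x=0$ for a.e.\ $t$. So $y$, $\overline z$ and $z_0$ all have zero variance almost everywhere in $Q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The Young measure $\delta^*=\delta_{(y^*,\partial_ty^*,\nabla y^*)}$ is an emv solution. Indeed, its moments $y^*$ and $(y^*)^2$ lie in $X$, and $\av{|z|^2}=(\partial_ty^*)^2+|\nabla y^*|^2$ is integrable. Definition~\ref{def:weak} gives \eqref{eq:emv0} and \eqref{eq:emv1}, while \eqref{eq:emv2} and \eqref{eq:emv3} are \eqref{eq:square} and \eqref{eq:dissipation} for $u=y^*$.

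All conditions of Definition~\ref{def:emv} are affine in the measure, so $\nu=\frac12(\mu+\delta^*)$ is an emv solution too. By Lemma~\ref{lem:dirac}, $\nu_{(t,x)}$ is a Dirac mass for a.e.\ $(t,x)$. Since $\nu_{(t,x)}\ge\frac12\delta^*_{(t,x)}$, that mass is $\delta^*_{(t,x)}$. Therefore $\mu=2\nu-\delta^*=\delta^*$ almost everywhere.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Concentration of emv solutions follows from one energy estimate on the variance and the convexity of the constraints. The proof has two further consequences. First, weak solutions are unique: given two of them, choose $\bm Y$ to contain both ranges and apply Theorem~\ref{thm:main} to the Dirac mass generated by the second. Next, Lemma~\ref{lem:dirac} does not presuppose a weak solution. For any emv solution it shows that $m_1\in\bm Y$ and $\av f=f(t,x,m_1)$ almost everywhere, so $m_1$ solves \eqref{eq:pde} by \eqref{eq:emv0} and \eqref{eq:emv1}. The constraints of Definition~\ref{def:emv} are therefore feasible if and only if \eqref{eq:pde} has a weak solution in $X$ with values in $\bm Y$.

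\appendix

\section{Proof of Proposition \ref{prop:heat}}\label{app:heat}

For more regular solutions, \eqref{eq:square} and \eqref{eq:dissipation} appear in \cite[Proposition~4]{LFFHK}. Identity \eqref{eq:dissipation} is also an instance of the chain rule \cite[Lemme~3.3]{BrezisMM}. We prove all three statements directly.

\medskip\noindent\emph{Proof of \eqref{eq:test}.}
Apply \eqref{eq:weak} to a countable $C^1$-dense subset of $C_c^\infty(\Omega)$. This gives \eqref{eq:test} for all $v\in C_c^\infty(\Omega)$, outside one null set of times. Given a bounded $v\in H^1_0(\Omega)$, choose $v_j\in C_c^\infty(\Omega)$ converging to $v$ in $H^1$ and almost everywhere. Choose also $\theta\in C_c^\infty(\R)$ with $\theta(s)=s$ for $|s|\le\|v\|_{L^\infty}+1$. The functions $\theta(v_j)\in C_c^\infty(\Omega)$ are uniformly bounded and converge to $v$ in $H^1$ and almost everywhere, so \eqref{eq:test} passes to the limit.

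\medskip\noindent\emph{Proof of \eqref{eq:square}.}
For $v\in C_c^\infty(\Omega)$, use $2u(t)v$ in \eqref{eq:test}. The Leibniz rule gives
\[
(\partial_t(u^2),v)+(\nabla(u^2),\nabla v)=\int_\Omega\bigl(2ug-2|\nabla u|^2\bigr)v\ud x\qquad\text{for a.e. }t.
\]

\medskip\noindent\emph{Proof of \eqref{eq:dissipation}.}
Put $k=g-\partial_tu\in L^2(Q)$, so that \eqref{eq:test} reads $(\nabla u(t),\nabla v)=(k(t),v)$. For small $h>0$, add this identity at the times $t$ and $t+h$, with $v=(u(t+h)-u(t))/h$. For a.e.\ $t\in(0,T-h)$,
\[
\frac{\|\nabla u(t+h)\|^2-\|\nabla u(t)\|^2}{h}
=\Bigl(k(t+h)+k(t),\,\frac{u(t+h)-u(t)}{h}\Bigr).
\]
Multiply by $\varphi(t)$, integrate, and let $h\to0$. The left-hand side becomes
\[
\int_0^T\frac{\varphi(t-h)-\varphi(t)}{h}\,\|\nabla u(t)\|^2\ud t\;\longrightarrow\;-\int_0^T\varphi'\,\|\nabla u\|^2\ud t.
\]
On the right, the two factors converge in $L^2_{\mathrm{loc}}(0,T;L^2(\Omega))$ to $2k$ and $\partial_tu$, so the limit is $2\int_0^T\varphi\,(g-\partial_tu,\partial_tu)\ud t$. Equating the two limits gives \eqref{eq:dissipation}. \qed

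\end{document}
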